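# ISOLATED AND NONISOLATED EQUILIBRIA OF BACKPROPAGATION FOR A SINGLE NEURON

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This report asks whether the square error of a sigmoidal neuron has only finitely many critical points once redundant weights have been removed. For the arctangent the answer is yes, for all data. For the hyperbolic tangent it is no: there may be a curve of critical points with binary desired outputs, and a curve of local minima with real ones.

## 1 Introduction

Sontag [So88] described the training of one sigmoidal neuron as the search for the points of a certain manifold that are closest to a given vector. He noted that if the inputs do not span the input space, then each minimizer belongs to an affine space of equivalent ones. He called this the "subspace singularity" and set it aside. We ask here whether it is the only singularity of its kind. *If the inputs do span, must the equilibria of backpropagation be finite in number?*

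It is known that one neuron may have spurious local minima [So88], [SS89], and even exponentially many [AHW96]. Finiteness theorems, for more general nets, are due to Fefferman and Markel [FM94] and to Sontag [So96]. These concern *generic* data. They do not decide the question for a given training set, nor for classification problems, whose desired outputs are never generic. Continua of critical points are known in nets with hidden neurons; see [FA00] for redundant neurons and [IJKR22] for ReLU nets with a continuum of examples. Neither mechanism is available here.

The report [So88] offers two sample sigmoids, $\tanh$ and $(2/\pi)\tan^{-1}$. We shall see that they give opposite answers. For the arctangent no genericity is needed at all. For $\tanh$ it is enough that the inputs be generic, but this condition cannot be dropped.

The finiteness proofs use Ax's method in functional transcendence [Ax71]. Ax's theorem has recently been applied to the critical points of Gaussian mixtures, by Wang (see the account in [Ok26]) and in [Ok26], [AR26]. The counterexamples use convex duality together with an addition formula familiar from Calogero–Moser particle systems, where *complex* continua of equilibria are known [AMM77].

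## 2 The minimization problem

We keep the notation of [So88]. The rows of the $n\times m$ matrix $A$ are the inputs, repetitions being allowed, and $y\in\mathbb R^n$ lists the desired outputs. The map $T$ applies the sigmoid $\theta$ to each coordinate, and the error is

$$E(x)=\|y-TAx\|^2,\qquad x\in\mathbb R^m .$$

Binary outputs reduce, by changes of sign, to $y=e=(1,\dots,1)'$. Let $\mathcal V$ be the image of $A$. Infinite weights are accounted for by minimizing the distance to $y$ over $\operatorname{clos}T\mathcal V$. The subspace singularity is absent precisely when $A$ has rank $m$.

**Theorem 1.** *Let $\theta=(2/\pi)\tan^{-1}$, and let $y\in\mathbb R^n$ be arbitrary.*

*(a) For every $A$ of rank $m$, the error $E$ has finitely many critical points, and the distance to $y$ has finitely many local minima on $\operatorname{clos}T\mathcal V$.*

*(b) For every semialgebraic map $f:\mathbb R^m\to\mathbb R^n$, the vector $f(x)$ takes finitely many values as $x$ ranges over the local minima of $\|y-Tf(x)\|^2$.*

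Part (b) covers nets of any depth with ReLU or polynomial hidden neurons and arctangent output neurons. It is false without $T$, since $f$ could parameterize a circle around $y$.

**Theorem 2.** *For $\theta=\tanh$, the conclusions of Theorem 1(a) hold for every $y$, provided that $A$ has rank $m$ and its $m\times m$ minors are linearly independent over $\mathbb Q$.*

**Theorem 3.** *For $\theta=\tanh$, there are a matrix $A$ of rank $m$ and a real vector $y$ such that $E$ has a nonconstant analytic arc of local minima.*

**Theorem 4.** *For $\theta=\tanh$, there is a matrix $A$ of rank $m$ such that $\|e-TAx\|^2$ has a nonconstant analytic arc of critical points.*

Because of the rank condition, the outputs $TAx$ themselves vary along these arcs.

## 3 Isolated equilibria

Let $K$ be the field of germs of meromorphic functions at $0\in\mathbb C$, and let $d:K\to\Omega_{K/\mathbb C}$ be the universal derivation. It obeys only the algebraic rules of differentiation. Thus, for a holomorphic germ $\beta$, the differential

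$$\omega(\beta)=d\beta-e^{-\beta}\,d(e^\beta)$$

need not vanish. The next lemma is the core of Ax's argument.

**Lemma 1.** *If $\sum_i\lambda_i\omega(\beta_i)=0$ with $\lambda\in K^n$, then $\lambda$ is in the $K$-span of*
$$\mathcal R=\{q\in\mathbb Q^n:\ q\cdot\beta\text{ is constant}\}.$$

*Proof.* We use two facts from [Ax71], [Ro76].

- There is an additive operator $\mathcal L$ on $\Omega_{K/\mathbb C}$ with $\mathcal L(f\,dg)=f'\,dg+f\,d(g')$.
- If $c_l\in\mathbb C$ are independent over $\mathbb Q$ and $\sum c_l\,dv_l/v_l=dg$, then the $v_l$ are constant.

The map $\omega$ is $\mathbb Q$-linear and kills constants. So it suffices to prove that the $\omega(\beta_i)$ are independent over $K$ when $\mathcal R=0$. Take a shortest relation, with one coefficient equal to $1$. Since $\mathcal L\omega(\beta)=0$, applying $\mathcal L$ shows that all its coefficients are constant. Write them as $\lambda_i=\sum_l k_{il}c_l$, with integers $k_{il}$ and $\mathbb Q$-independent $c_l$. By the second fact each $\exp\sum_i k_{il}\beta_i$ is constant. Hence all $k_{il}$ vanish, a contradiction. ∎

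*Proof of Theorems 1 and 2.* The critical sets are definable in $\mathbb R_{\rm an,exp}$, so they are finite unions of connected analytic cells [DM94]. We first show that $z(s)=Ax(s)$ is constant along every analytic arc $x(s)$ of critical points. Note that $E$ is constant along such an arc.

For the arctangent put $\alpha_i=\tan^{-1}z_i$, $\beta=2\sqrt{-1}\,\alpha$ and $\lambda=\alpha-\pi y/2$. Then $e^{\beta_i}=(1+\sqrt{-1}z_i)/(1-\sqrt{-1}z_i)$, so

$$\omega(\beta_i)=2\sqrt{-1}\Big(d\alpha_i-\frac{dz_i}{1+z_i^2}\Big).$$

Constancy of $E$ gives $\sum\lambda_i\,d\alpha_i=0$. Criticality gives

$$\sum_i\frac{\lambda_i\,dz_i}{1+z_i^2}=\sum_j\Big(\sum_i\frac{\lambda_iA_{ij}}{1+z_i^2}\Big)dx_j=0 .$$

By Lemma 1, $\lambda(s)$ stays in the real span of $\mathcal R$. But $\lambda(s)-\lambda(0)=\alpha(s)-\alpha(0)$ is also orthogonal to $\mathcal R$. It is therefore zero.

For $\tanh$ put $\beta=2z$ and $\lambda_i=(\tanh z_i-y_i)(1-\tanh^2z_i)$. Now $E$ is a rational function of the $e^{\beta_i}$, and its constancy gives $\sum\lambda_ie^{-\beta_i}d(e^{\beta_i})=0$. Criticality gives $\sum\lambda_i\,d\beta_i=0$. Thus

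$$\lambda(s)\in\operatorname{span}\mathcal R\cap\mathcal V^\perp,\qquad z(s)-z(0)\in\mathcal V\cap\mathcal R^\perp .$$

If $z$ is not constant, both intersections are nonzero. However, by the Cauchy–Binet formula, $QA$ is invertible for every rational $m\times n$ matrix $Q$ of rank $m$. So the first intersection is zero if $\dim\mathcal R\le m$, and the second is zero if $\dim\mathcal R\ge m$.

Next let $t=\lim Tz^k$, with $z^k\in\mathcal V$, be a local minimum on $\operatorname{clos}T\mathcal V$. Let $I=\{i:|t_i|<1\}$, and let $\mathcal V_I$ be the projection of $\mathcal V$ to $\mathbb R^I$. Then $t_I=Tz_I$ for some $z_I\in\mathcal V_I$. Comparing $t$ with the points $\lim T(z^k+v)$, for small $v\in\mathcal V$, shows that $z_I$ is a local minimum of the problem with data $\mathcal V_I,y_I$. That problem has finitely many critical points by the above. (For $\tanh$, either $|I|\ge m$ and the hypothesis is inherited, or $\mathcal V_I=\mathbb R^I$.) There are finitely many choices of $I$ and of the remaining coordinates $\pm1$. This proves Theorems 1(a) and 2.

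For 1(b), cell decomposition and induction on dimension partition $\mathbb R^m$ into finitely many pieces with the following property. Each piece has semialgebraic coordinates $x$, ranging over an open set, in which each $f_i$ is analytic and is a simple root of a polynomial equation $H_i(x,f_i)=0$. A local minimum is critical on its piece. Differentiating $H_i=0$ gives $dz_i=\sum_j(\partial f_i/\partial x_j)\,dx_j$ in $\Omega_{K/\mathbb C}$, where $z=f(x(s))$. The arctangent argument then applies with $\partial f_i/\partial x_j$ in place of $A_{ij}$. ∎

## 4 Curves of local minima

From now on $\theta=\tanh$. We first recast the problem in terms of rational functions of a variable $w$.

Fix the *poles* $P_1=-1$, $P_2=1$, $P_3=2$, and put $X_j=1/(w-P_j)$ and $C=\prod(w-P_j)$. A *node* is a rational number that is not a pole. A nonconstant function

$$p=t+r_1X_1+r_2X_2+r_3X_3$$

with rational coefficients is *admissible* if $t\ne0,1$ and all solutions of $p=0$ and $p=1$ (its *zeros* and *ones*) are nodes. Let $D_p(a)$ be the order of $p/(1-p)$ at $a$, let $\kappa_p=t/(1-t)$, and let $\sigma_p=\operatorname{sign}\kappa_p$. Then

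$$\sum_aD_p(a)=0,\qquad \frac p{1-p}=\kappa_p\prod_a(1-a/w)^{D_p(a)}. \tag{1}$$

The simplest examples are the *links*. For distinct nodes $a,b$ and $X=X_j$, these are

$$p_{ab}=\frac{X-X(a)}{X(b)-X(a)},\qquad\text{with}\quad t=\frac{b-P_j}{b-a},\quad r_j=t(1-t)(b-a). \tag{2}$$

Put $\varphi(p)=p^2(1-p)$. If $\pi$ is the principal part of $\varphi(p)$ at $P_j$, then

$$\sum_aD_p(a)\pi(a)=0. \tag{3}$$

Indeed, this is the sum of the residues of $\pi\,dp/(p(1-p))$ away from $P_j$. The residue at $P_j$ is that of the exact form $p\,dp$, which is zero.

Introduce a weight $x_a$ for each node, and define $\hat p(x)$ near $x=0$ by

$$\frac{\hat p}{1-\hat p}=\kappa_p\exp\sum_aD_p(a)x_a .$$

Let $\Gamma$ be the arc $x_a=\log(1-a/w)$, with $w$ near $\infty$. Along $\Gamma$ we have

$$\hat p=p,\qquad \partial_a\hat p=D_p(a)p(1-p),\qquad \partial_a(\hat p^2)=2D_p(a)\varphi(p).$$

Consider a finite sum

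$$F=\sum_p\big(c_p\sigma_p\hat p^2+d_p\hat p\big), \tag{4}$$

as a function of the weights at the nodes involved. Call $F$ *balanced* if $\nabla F=0$ along $\Gamma$. Adding one constant to all weights does not change $F$. So the Hessian at $0$ of a balanced $F$ has in its kernel the plane $\mathcal N$ spanned by $(1)_a$ and $(a)_a$. Call $F$ *stable* if this Hessian is positive semidefinite with kernel exactly $\mathcal N$.

**Lemma 2.** *Suppose that a nonempty sum (4) is balanced and that all its $c_p$ are positive rationals. Then some error function with $A$ of full column rank has a nonconstant analytic arc of critical points. If $F$ is stable, these may be taken to be local minima. If instead all $d_p=0$, one may take $y=e$.*

*Proof.* Add a weight $x_*$, and put $2v_p=x_*\log|\kappa_p|+\sum D_p(a)x_a$. At $x_*=1$, the function $2\hat p-1$ equals $\tanh v_p$ if $\sigma_p=1$, and $\coth v_p$ if $\sigma_p=-1$. Up to a constant, $F$ is therefore the restriction to $x_*=1$ of

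$$\tilde F=\sum_{\sigma_p=1}\frac{c_p}4(\tanh v_p-y_p)^2-\sum_{\sigma_p=-1}\frac{c_p}4(\coth v_p-y_p)^2,\qquad y_p=-1-\frac{\sigma_pd_p}{c_p}.$$

Along $\Gamma$ we have $\partial\tilde F/\partial x_*=J=\sum g_p\log|\kappa_p|$, where $g_p=(2c_p\sigma_pp+d_p)p(1-p)$. Balance says that $\sum_pD_p(a)g_p=0$ for each $a$. By (1), we may thus replace each $|\kappa_p|$ in $J$ by the value of $|p/(1-p)|$ at $P_j$. That value is $1$ whenever $p$ has a pole at $P_j$. So $J$ has no poles, and is constant.

Add to $\tilde F$ a term $c_*(\tanh x_*-y_*)^2$, with $c_*$ a large integer and $y_*$ chosen to make its derivative at $1$ equal to $-J$. The sum is critical on the surface formed by $\Gamma$ and its translates by constants. The second derivative of the new term tends to $+\infty$ with $c_*$. Hence, if $F$ is stable, the Hessian is positive definite transversally to this surface. By the Morse–Bott lemma the surface then consists, near $x=0$, of local minima. In the case $d_p=0$ we use instead the term $c_*(\tanh(\varepsilon x_*)-1)^2$, choosing $c_*$ large and then $\varepsilon$ to get the derivative $-J$.

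It remains to remove the terms in $\coth$. The addition formulas give, up to constants depending only on $\eta$,

$$-(\coth v-\eta)^2=(\tanh v-\eta)^2-4(\coth2v-\eta/2)^2,$$

$$-(\coth v-\eta)^2+Z^2=(\tau_++\eta)^2+(\tau_-+\eta)^2,$$

where $\tau_\pm=\tanh(v/2\pm u)$ and $Z=\tau_++\tau_--\coth v+\eta$.

For each $\coth$ term, apply the first identity at least once, and until $|v|$ is large and $|\eta|$ small. Then use the second identity, with a new weight $u$. As $u$ runs through $(0,\infty)$, the sum $\tau_++\tau_-$ moves with nonzero derivative from approximately $2\operatorname{sign}v$ to $0$. Since $\coth v-\eta$ is close to $\operatorname{sign}v$, the equation $Z=0$ has a local analytic solution $u(v)$. We have only added squares that vanish along the lifted arc, so criticality and local minimality persist.

We now have a positive rational combination of squares $(\tanh v-\eta)^2$, with each $v$ linear in the weights. If all $d_p=0$, each $\eta$ is rational and lies in $[-1,1]$. In that case we also use

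$$(\tanh v-\eta)^2=\tfrac{1+\eta}2(\tanh v-1)^2+\tfrac{1-\eta}2(\tanh(-v)-1)^2+\text{const}.$$

Clear denominators, repeat examples accordingly, and divide the weight space by $\ker A$. The arc remains nonconstant, because each $v_p$ varies along it. ∎

A set *spans positively* a finite-dimensional space if its nonnegative combinations fill the space. Equivalently, no nonzero linear functional is nonnegative on it. Some finite subset then has the same property, and keeps it under small perturbations.

Let $\mathcal H$ be the set of functions $h=(w-u)(w-u')/C=\sum r_jX_j$, where $u,u'$ are distinct reals other than the poles. Note that $\sum r_j=1$.

**Lemma 3.** *The vectors $(r_1^3,r_2^3,r_3^3)$, for $h\in\mathcal H$, span $\mathbb R^3$ positively.*

*Proof.* We have $r_j=(P_j-u)(P_j-u')/C'(P_j)$. Suppose that $\sum\delta_jr_j^3\ge0$ on $\mathcal H$. Letting $u'\to\pm\infty$ gives $\sum\delta_j(P_j-u)^3/C'(P_j)^3=0$ for all $u$. So $\delta=0$. ∎

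**Lemma 4.** *Let $S$ be a finite set of at least two nodes. For $a\in S$, let $q_a$ be a polynomial of degree at most $2$ in $X_j$ that vanishes at $w=a$, and suppose that $\sum q_a=0$. Then $(q_a)$ is the gradient along $\Gamma$ of a linear combination of functions $\hat p$, where the $p$ are links with nodes in $S$.*

*Proof.* Fix two nodes of $S$. The two links from any other node $a$ to these can be used to cancel $q_a$. The two polynomials that finally remain are opposite, so they vanish at both fixed nodes. The link joining those nodes cancels them. ∎

*Proof of Theorem 3.* Let $S_0=\{-3,0,3\}$ and $p_*=(w^2-9)/(9w^2-9)$.

*Step 1. For every finite set of nodes $S\supseteq S_0$ there is a stable balanced sum $F_1$ on $S$, with all $c_p=0$, involving only $p_*$ and links.*

Put $(\xi,\eta,\zeta)=(e^{x_{-3}},e^{x_3},2e^{x_0})$, so that $\xi+\eta=\zeta$ along $\Gamma$. Define

$$\Psi=\frac{27\xi\eta}{\xi\eta+2\zeta^2}+\psi(\xi,\eta,\zeta)+\psi(\eta,\xi,\zeta),\qquad 
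\psi=-\frac{16\xi}{\xi+\zeta}+\frac{2\xi}{2\xi+\eta}+\frac{2\eta}{2\zeta-\eta}.$$

The first term is $27\hat p_*$. Each of the other fractions is a multiple of $\hat p$ for a link $p$.

When $\xi+\eta=\zeta=1$, put $u=1+\xi$ and $v=1+\eta$. The first term and its $\zeta$-derivative are then

$$27-\frac{18}u-\frac{18}v\qquad\text{and}\qquad\frac{24}{u^2}-\frac{20}u+\frac{24}{v^2}-\frac{20}v,$$

while $\psi=-16+18/u$ and $\partial_\zeta\psi=20/u-24/u^2$. By homogeneity, $\Psi=-5$ and $\partial_\zeta\Psi=0$ on the plane $\xi+\eta=\zeta$. Moreover,

$$\Psi(1,1,\zeta)=\frac{27}{1+2\zeta^2}-\frac{32}{1+\zeta}+\frac43+\frac4{2\zeta-1}$$

has second derivative $20/9$ at $\zeta=2$. So $\Psi$ is balanced and stable on $S_0$.

Now let $b\in S\setminus S_0$ and $X=X_1$. Let $k_c$, for $c\in S_0$, be the coefficients of the second divided difference at the three points $X(c)$. The sum $\sum_ck_c(X(c)-X(b))^2\hat p_{bc}$ has $x_b$-derivative

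$$\sum_ck_c(X-X(b))(X(c)-X)=0$$

along $\Gamma$. By Lemma 4, links within $S_0$ complete it to a balanced sum $\Psi_b$. At $x=0$,

$$\partial_b^2\Psi_b=-X(b)\sum_ck_c\frac{X(c)(X(c)+X(b))}{X(c)-X(b)}=\frac{-2X(b)^3}{\prod_c(X(c)-X(b))}\ne0 .$$

Change the sign of $\Psi_b$, if necessary, to make this positive. Modulo $\mathcal N$, the kernel of the Hessian of $\Psi$ consists of the vectors vanishing on $S_0$. On those vectors the Hessian of $\sum\Psi_b$ is positive definite. So $F_1=\Psi+\varepsilon\sum\Psi_b$ is stable for small $\varepsilon>0$.

*Step 2. There are a finite $S\supseteq S_0$ and a balanced sum $F_2$ on $S$, with all $c_p$ positive rationals, that involves $p_*$ and every link with nodes in $S$.*

By Lemma 3 there is a finite list of functions $h\in\mathcal H$ with $\sum_hr_j(h)^3<0$ for each $j$. Repeat the list many times and perturb it. We may then assume that all the zeros are rational and distinct, and that the sums stay negative when any one summand is omitted or doubled.

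For each $h$ in the list, with zeros $u,u'$, and for one large integer $L$, define $p\in\operatorname{span}(1,X_1,X_2,X_3)$ by

$$p(-L)=p(u)=0,\qquad p(L)=p\Big(u+\frac2{Lh'(u)}\Big)=1 .$$

As $L\to\infty$, the corresponding conditions on $2p/L$ tend to Hermite interpolation of $h$ at $\infty$ and at $u$. Hence $2p/L\to h$, and also $p(\infty)\to1/2$. The third zero and the third one of $p$ tend to $u'$. They are rational, being roots of rational cubics with two other rational roots. So $p$ is admissible and $\sigma_p=1$.

Put $N_p(w)=\sum_{a<w}D_p(a)$. On $(-L,L)$ this equals $1$, except near $u$ and $u'$, where it is $0$, $1$ or $2$. Let $S$ consist of $S_0$ and the nodes of these functions $p$, and give each $p$ the coefficient $c_p=1$. Then the three step functions

$$\sum_pc_p\sigma_pr_j(p)^3N_p \tag{5}$$

are negative on every gap between consecutive nodes of $S$. They stay negative if we add $p_*$ and all links on $S$, with small positive rational coefficients.

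By (2), a link with pole $P_j$ contributes to the $j$-th function a positive constant between its nodes, and nothing elsewhere. By increasing the coefficients of links between consecutive nodes, we can therefore make (5) vanish identically.

This means that the gradient of $\sum c_p\sigma_p\hat p^2$ along $\Gamma$ has no triple poles. Its $a$-th component is $\sum_j(\pi_{aj}-\pi_{aj}(a))$, where the $\pi_{aj}$ are its principal parts. By (1) and (3), Lemma 4 applies for each $j$. It supplies coefficients $d_p$ that balance the sum.

Finally, $F_2+kF_1$ is stable for large $k$, and all its $c_p$ are positive rationals. Apply Lemma 2. ∎

## 5 Binary outputs

For Theorem 4 we must do without the coefficients $d_p$. We shall argue by duality.

Let $\Lambda$ be the 10-dimensional space of real rational functions that are finite at $\infty$ and whose only poles are at the $P_j$, of order at most $3$. Let $\Lambda_a$ and $\Lambda_a^2$ be the subspaces of those vanishing at $a$ to order at least one and two, respectively, with $a=\infty$ allowed. Let $M=\bigoplus\Lambda_a$, the sum being over all nodes, and let $M_B$ be the part supported on a set $B$. Let $\mathcal C$ be the convex cone generated by the vectors

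$$\Phi_p=\big(\sigma_pD_p(a)\varphi(p)\big)_a\in M,\qquad p\text{ admissible}.$$

We seek a positive relation among the $\Phi_p$. The idea is that $\sigma_p$ changes sign when a zero of $p$ passes through $\infty$.

Let $\mathcal Q$ be the open set of real functions $q=\sum r_jX_j$ such that all $r_j\neq0$, $\sum r_j\ne0$, and $q$ has two distinct finite real zeros and three distinct real ones. Put $\epsilon(q)=\operatorname{sign}\sum r_j$.

Declare one finite zero and two ones of $q$ to be *free*. Move these to nearby nodes, and move the zero at $\infty$ to a node $a$ of large modulus. These four conditions determine a function $p$, which is admissible as in Step 2 above. We call it an *approximant* of $q$. As the chosen nodes approach their limits,

$$p\to q,\qquad \sigma_p=-\epsilon(q)\operatorname{sign}a. \tag{6}$$

The same construction applies if $q$ has only one or two poles, provided its zeros and ones are real, simple and different from the $P_j$. In that case we keep the same poles and take just the ones as free.

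**Lemma 5.** *The functions $\epsilon(q)\varphi(q)$, for $q\in\mathcal Q$, span $\Lambda^2_\infty$ positively.*

*Proof.* Let a functional $\Delta$ be nonnegative on them. If $h\in\mathcal H$, then $\varepsilon h\in\mathcal Q$ for small $\varepsilon$ of either sign. This gives $\Delta(h^2)=0$ and $\Delta(h^3)\le0$. So $\Delta$ kills all products $X_iX_j$, and these span the elements of $\Lambda_\infty^2$ without triple poles. Thus $\Delta$ depends only on the coefficients of the $X_j^3$. By Lemma 3 it is zero. ∎

**Lemma 6.** *There is a finite set $B$ of nodes with $M=\mathcal C+M_B$. Moreover, let $G=(G_a)$ be a linear functional on $M$ that is nonnegative on $\mathcal C$. Then the $G_a$ are bounded for $a$ in any compact set of reals avoiding the poles, and their restrictions to $\Lambda^2_a$ are bounded as $|a|\to\infty$.*

*Proof.* We make three observations.

(i) Choose finitely many $q$ as in Lemma 5, and take approximants with free nodes within $1/|a|$ of their limits. By (6) there is an $R$ such that, for $|a|>R$, the $a$-components of their vectors $\Phi_p$ span $\Lambda_a^2$ positively, uniformly in $a$. We may suppose that their other nodes stay in a compact subset of $(-R,R)$ avoiding the poles.

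(ii) If $X=X_j$ and $|X(c)|<|X(b)|$, the $b$-components for the links $p_{cb}$ and $p_{bc}$ are positive multiples of

$$-\operatorname{sign}X(c)\,(X-X(b))(X-X(c))^2,\qquad-\operatorname{sign}X(c)\,(X-X(b))^2(X-X(c)).$$

Let $B=\{\pm L,\pm5L\}$, $c\in B$, $|b|\le R$, and $Y=5LX$. Remove the common factor $X-X(b)$ and rescale by positive numbers. As $L\to\infty$, the eight quadratics approach, uniformly in $b$,

$$-\operatorname{sign}(k)(Y-k)^2,\qquad \operatorname{sign}X(b)\operatorname{sign}(k)(Y-k),\qquad k=\pm1,\pm5 .$$

These span the quadratics positively. Indeed, the first group yields $12Y\pm24$. Together with the two linear functions for $k=\pm1$, this yields both signs of $1$, then of $Y$, and then of $Y^2$. Using all three poles, we conclude for large $L$ that the links between $b$ and $B$ have $b$-components spanning $\Lambda_b$ positively.

(iii) For any node $b$, take two links $p_{cb}$ with $c$ very large, one positive and one negative. By the formula in (ii), their $b$-components have derivatives of opposite signs at $b$. Their $c$-components lie in $\Lambda_c^2$.

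Given an element of $M$, we now subtract elements of $\mathcal C$ from it. By (iii), we bring every component with $|a|>R$ into $\Lambda_a^2$. By (i), we remove those components. By (ii), we move what is left to $B$.

The first bound follows from $G(\Phi_p)\ge0$ and (ii), which holds for any $R$ once $L$ is large enough. The second then follows from (i). ∎

**Lemma 7.** *A linear functional $G$ that is nonnegative on $\mathcal C$ vanishes on $\mathcal C$.*

*Proof. Step 1: continuity.* Extend each $G_a$ to $\Lambda$ by $G_a(1)=0$. Choose sequences of nodes $a\to\pm\infty$ along which $G_a|\Lambda_a^2$ converges to functionals $G_\pm$ on $\Lambda_\infty^2$.

Fix $q\in\mathcal Q$ and write $\epsilon=\epsilon(q)$. Let $b_1,\dots,b_5$ be its finite zeros and ones, with signs $D_k=1$ and $D_k=-1$ respectively. Let $\underline g_k$ and $\overline g_k$ be the lower and upper limits of $D_kG_b(\varphi(q))$ as the node $b$ tends to $b_k$, the value $b=b_k$ being allowed. They are finite by Lemma 6.

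Let $I,I'$ be two choices of free triples. The free nodes can be chosen to realize either limit. So $G(\Phi_p)\ge0$ and (6) give

$$G_{-\epsilon}(\varphi(q))+\sum_{k\in I}\underline g_k+\sum_{k\notin I}\overline g_k\ \ge\ 0\ \ge\ G_{\epsilon}(\varphi(q))+\sum_{k\in I'}\overline g_k+\sum_{k\notin I'}\underline g_k .$$

If $q(b_k)=1$, we can arrange that $I\cap I'=\{k\}$. Subtracting, we get

$$\epsilon\,(G_--G_+)(\varphi(q))\ \ge\ \overline g_k-\underline g_k\ \ge\ 0 .$$

Lemma 5 now gives $G_-=G_+$, and hence $\overline g_k=\underline g_k$. Subtract one fixed extension of $G_\pm$ to $\Lambda$ from all the $G_a$. This changes no $G(\Phi_p)$, so we may assume that $G_\pm=0$.

Let $b$ be any real number other than a pole. The $q\in\mathcal Q$ with $q(b)=1$ form an open subset of a plane. It is nonempty, as one sees by taking all $r_j$ of one sign. We claim that the corresponding $\varphi(q)$ span $W_b=\Lambda_b\cap\Lambda^2_\infty$.

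To see this, write $q=(C(b)+(w-b)l)/C$ with $\deg l\le1$, and separate $C^3\varphi(q)$ into parts homogeneous in $l$. The span contains

$$(w-b)^3l^3,\qquad (w-b)^2l^2(C-3C(b)),\qquad (w-b)l\,(2C-3C(b)).$$

These generate all polynomials of degree at most $7$ that vanish at $b$, which proves the claim.

So $G_a(\lambda)$ has a limit as $a\to b$, for every $\lambda\in W_b$. We denote it by $G_b(\lambda)$. It agrees with the old value at nodes, and by local boundedness it is jointly continuous in $(b,\lambda)$. Using approximants of both signs, we obtain

$$\sum_kD_kG_{b_k}(\varphi(q))=0 \tag{7}$$

for the functions $q$ with one or two poles described after (6).

*Step 2: the form of $G$.* Taking $q=X_j/X_j(b)$ in (7) shows that $G_b$ kills $X_j^2(X_j-X_j(b))$. Hence at each node $b$ there are numbers $\mu_j(b),\nu_j(b)$ with

$$G_b(\lambda)=\sum_j\big(\mu_j(b)\pi_j(b)+\nu_j(b)\operatorname{Res}_{P_j}\lambda\big),\qquad\lambda\in\Lambda_b, \tag{8}$$

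where the $\pi_j$ are the principal parts of $\lambda$.

Fix $i\ne j$ and use the coordinate $\xi=(w-P_j)/(w-P_i)$. Call $0$, $1$, $\infty$ and the coordinate of the third pole *exceptional*. Put $\mu=\mu_i-\mu_j$ and $\nu=(P_i-P_j)(\nu_i-\nu_j)$. On elements of $W_b$ with poles only at $P_i,P_j$, formula (8) reads

$$\mu\,\pi_i(\xi)+\nu\,\pi_i'(1),$$

where $\pi_i$ is now written as a function of $\xi$. By Step 1, $\mu$ and $\nu$ extend continuously to all nonexceptional $\xi$.

Let $u\neq v$, with $u,v,uv$ nonexceptional. A suitable multiple $q$ of $(\xi-1)(\xi-uv)/\xi$ has its ones at $u$ and $v$. Up to a common constant factor,

$$\varphi(q)=(\xi-1)^2(\xi-uv)^2(\xi-u)(\xi-v)/\xi^3,$$

$$\pi_i(\xi)=uv(1+uv+2u+2v)(\xi-1)+(\xi-1)^2(\xi-2uv-u-v).$$

Set $\alpha=\nu+(\xi-1)\mu$ and $\gamma=\nu+(1-1/\xi)\mu$. After division by $uv$, equation (7) becomes

$$U(uv)+(u+v)V(uv)=f(u)+f(v)+v\,g(u)+u\,g(v), \tag{9}$$

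where

$$U=\alpha+\xi\gamma,\qquad V=\alpha+\gamma,\qquad f=(1+2\xi)\gamma,\qquad g=(\xi+2)\alpha .$$

By continuity (9) also holds for $u=v$.

Substitute $v=\xi/u$ in (9), and integrate in $u$ against two bump functions supported at different values of $u+\xi/u$. The right side becomes smooth in $\xi$. So $U$ and $V$ are smooth, and hence so are $\alpha$ and $\gamma$. Now differentiate (9) twice in $u$, and then put $v=\xi/u$:

$$\frac{2\xi V'+\xi^2V''}{u}+\frac{\xi^2U''}{u^2}+\frac{\xi^3V''}{u^3}=f''(u)+\xi\,\frac{g''(u)}u .$$

This holds for all nonexceptional $\xi$ and $u$. Thus the three numerators are affine in $\xi$, while $f''$ and $g''/u$ are combinations of $u^{-1},u^{-2},u^{-3}$. The coefficients are the same on all intervals between exceptional points. With $\ell=\log|\xi|$, we get on each interval

$$f\in\operatorname{span}(1,\xi,\xi^{-1},\ell,\xi\ell),\quad g\in\operatorname{span}(1,\xi,\xi^2,\ell,\xi\ell),\quad V\in\operatorname{span}(1,\xi,\xi^{-1},\ell).$$

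Since $V=g/(\xi+2)+f/(1+2\xi)$ and $\ell$ is not rational, both divisions must be exact. So

$$\alpha=a_0+a_1\xi+a_2\ell,\qquad\gamma=c_0+c_1/\xi+c_2\ell,$$

where only $a_0$ and $c_0$ may depend on the interval.

Insert these expressions in (9). The logarithmic terms give $a_2=c_2$. The coefficients of $u$ and of $v$ give

$$(a_0+c_0)(uv)=2c_0(u)+2a_0(v)=2c_0(v)+2a_0(u).$$

So $a_0+c_0$ doubles when its argument is squared. As it takes finitely many values, it vanishes. Then $c_0=-a_0$ is a single constant. The coefficients of $1$ and $uv$ give $c_1=-c_0$ and $a_1=c_0$. In other words, $\mu$ is constant and $\nu$ is a multiple of $\ell$.

The three differences $\nu_1-\nu_2$, $\nu_2-\nu_3$, $\nu_3-\nu_1$ add up to zero. It follows that, for one constant $k$ and some functions $\mu_0,\nu_0$ on the nodes,

$$\mu_j(b)=\mu_0(b)+\text{const}_j,\qquad\nu_j(b)=\nu_0(b)+k\log|b-P_j| .$$

*Step 3: the links.* For nodes $a<b$ put $\Delta_0=\mu_0(b)-\mu_0(a)$ and $\Delta_1=(b-a)(\nu_0(b)-\nu_0(a))$. For a pole $P_j$ put

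$$t=\frac{b-P_j}{b-a},\qquad H=\Delta_1+k(b-a)\log\Big|\frac t{1-t}\Big| .$$

By (2) and (8), nonnegativity of $G$ on the links $p_{ab}$ and $p_{ba}$ says that

$$t\,[\Delta_0+(3t-2)H]\ge0,\qquad(t-1)[\Delta_0+(3t-1)H]\ge0 .$$

First take $a=1/2$ and $b=3/2$, so that the three values of $t$ are $5/2$, $1/2$, $-1/2$. The middle value gives $\Delta_1\le-2|\Delta_0|$. The other two then give $k\ge0$ and $k\le0$ respectively. So $k=0$.

Next suppose that some pole lies between $a$ and $b$ and another does not. The first gives a value $t\in(0,1)$ and

$$(2-3t)\Delta_1\le\Delta_0\le(1-3t)\Delta_1,$$

whence $\Delta_1\le0$. The second gives either $\Delta_0\le(2-3t')\Delta_1$ with $t'<0$, or $\Delta_0\ge(1-3t')\Delta_1$ with $t'>1$. In both cases $\Delta_1\ge0$. So $\Delta_0=\Delta_1=0$.

Such pairs connect all the nodes, so every $\mu_j$ and $\nu_j$ is constant. By (1), (3) and (8), $G(\Phi_p)=0$ for every admissible $p$. ∎

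*Proof of Theorem 4.* Since $M=\mathcal C+M_B$, the M. Riesz extension theorem applies: a functional on $M_B$ that is nonnegative on $\mathcal C\cap M_B$ extends to one on $M$ that is nonnegative on $\mathcal C$. By Lemma 7, every such functional vanishes on $\mathcal C\cap M_B$. A finite-dimensional convex cone with this property is a subspace.

In particular, $-\Phi_p\in\mathcal C$ for a link $p$ with nodes in $B$. This gives a nonempty relation $\sum c_p\Phi_p=0$ with all $c_p>0$. The $\Phi_p$ have rational coefficients, so the $c_p$ may be taken rational. The sum $\sum c_p\sigma_p\hat p^2$ is then balanced, and Lemma 2 applies. ∎

## 6 Conclusions

For the arctangent, the subspace singularity is the only cause of nonisolated equilibria. For $\tanh$ there are others, and they require rational relations among the minors of the input matrix. The following questions are left open.

- Can $\tanh$ have a curve of local *minima* with binary outputs? We have not shown that the critical points in Theorem 4 are minima, and the desired outputs in Theorem 3 are not confined to $[-1,1]$.
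- How many weights and examples does a curve of equilibria require? The proof of Theorem 4 gives no explicit bound.
- For the arctangent and fixed $m$, is the number of critical points bounded by a polynomial in $n$?
- Does Theorem 1(b) remain true when the hidden neurons are arctangents too?
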